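# An Asymptotic Approximation Scheme for Fleet Sizing and Open-Loop Rebalancing with Service Quality Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle sharing system fails when a customer meets an empty station or a vehicle reaches a full one. We study the cheapest choice of initial stocks, station capacities and open-loop rebalancing plan that keeps the probability of any failure during a day at most $z\le 1/10$. There are $k$ stations, demand is time-varying Poisson, travel times are deterministic, and vehicles and docks have unit price. Čáp, Vajna and Frazzoli found feasible designs for a fixed plan by decoupling the stations, with no bound on cost. We show that the coupled problem itself can be solved almost optimally. For a fixed plan, one linear program yields a design of cost at most $\lceil \mathrm{OPT}/(1-z)\rceil+3k$. When the plan is also chosen, from a finite list of candidate moves, we obtain cost $(1+\varepsilon)\mathrm{OPT}+O_\varepsilon(k)$ for every $\varepsilon>0$. The algorithms are randomized and meet the risk level $z$ itself with high probability. Their expected running time is polynomial in the input length, the expected number of trips, $1/z$ and $1/\varepsilon$. Under the randomized Exponential Time Hypothesis, no such algorithm achieves $C\cdot\mathrm{OPT}+k^{1-\kappa}$ for any constants $C\ge1$ and $\kappa>0$.

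## I. Introduction

People will give up a private car for a shared vehicle only if they can count on finding one, and on finding a dock at the end of the trip. An operator who promises this has three decisions to make: a) how many vehicles to place at each station, b) how many docks to build there, and c) which vehicles to move during the day. Demand is random, so the promise can only hold with a prescribed probability.

Čáp, Vajna and Frazzoli [1] formulated a) and b), for a fixed rebalancing plan, as a cost minimization under a bound on the probability that any station fails. Every trip affects two stations, so the exact model has exponentially many states. They therefore bounded the failure probability by a sum of single-station probabilities and divided the risk equally. This gives a feasible design, but leaves open how to find one whose cost is close to the minimum.

Other guarantees for vehicle sharing concern different objectives. Freund et al. [2] allocate docks optimally for a sum of single-station costs. Waserhole and Jost [3] and Banerjee et al. [4] approximate optimal steady-state performance with unlimited parking.

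The problem in [1] is a joint chance-constrained program. With continuous log-concave demand, such programs are convex by Prékopa's theorem [5]. The theorem does not cover dependent integer demand, for which the usual tools are bounds from efficient points [6] and integer programming over sampled scenarios [7]. The scenario problem is NP-hard in general [7] and is related to finding dense subgraphs [8]. For covering problems, Xie and Ahmed [9] scale up the solution of a convex relaxation, losing constant factors in both cost and risk.

This paper gives, to our knowledge, the first efficient algorithms that meet the risk level of [1] at asymptotically optimal cost. They allow travel delays and can include decision c). We also prove that their additive loss, a constant per station, is close to unavoidable.

The main new step is a rounding theorem for the linear relaxation of Luedtke et al. [7]. A fractional solution is a mixture of nested designs. We discard the weakest $z$-fraction of the mixture and average the rest. An iteration then removes the resulting factor $1/(1-z)$.

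The averaging uses a log-concavity inequality for which we claim no novelty. It is a Poisson-weighted counterpart of the log-concavity along lines established by Leake and Mohammadi Yekta [10], following a question of Barvinok [11]. We include a short proof. It counts pairs of solutions, as Csikvári and Imolay [12] do for graph orientations.

## II. Problem Statement

The system has $k$ stations and operates during $[0,T]$. Requests from station $o$ to station $d$ form independent Poisson processes with intensities $\lambda_{od}(t)$. Such a trip takes time $\eta_{od}\ge0$. Let $\Lambda<\infty$ be the expected total number of requests.

The input lists $F\ge0$ *fixed* rebalancing moves, each relocating one vehicle. It also lists a finite set $\mathcal A$ of *candidate* moves. Every move has an origin, a destination, and departure and arrival times in $(0,T]$. Candidate $a$ has a rational price $\pi_a\ge0$ per vehicle and, optionally, an integer limit on the number of vehicles.

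A *design* $x=(v,c,r)$ consists of nonnegative integers: the initial stock $v_i$ and capacity $c_i$ of each station, and the number $r_a$ of vehicles sent on each candidate move. Its cost is
$$J(x)=\sum_i v_i+\sum_i c_i+\sum_{a\in\mathcal A}\pi_a r_a .$$
A *fractional design* may have nonnegative real entries.

A day is failure-free if carrying out all trips and moves keeps the stock of every station $i$ in $[0,c_i]$ throughout $[0,T]$. Moves scheduled for the same instant take effect together. Let $p_F(x)$ be the probability that the day is not failure-free.

**Problem 1.** Given $0<z\le1/10$, find a design of minimum cost subject to $p_F(x)\le z$.

We write $\mathrm{OPT}(z)$, or simply $\mathrm{OPT}$, for the minimum. The case $\mathcal A=\emptyset$ is optimization problem (1) of [1], with travel delays retained.

Our algorithms access the demand by simulating days. We say that a design can be *found efficiently* if a randomized algorithm returns it with probability at least $1-\delta$, in expected time polynomial in the input length, $\Lambda$, $1/z$ and $\log(1/\delta)$. The dependence on $\Lambda$ reflects the work needed to simulate one day.

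## III. Coupled Model

We first write the failure probability in terms of a distribution function. Inequalities, minima, maxima and rounding of vectors are coordinatewise.

Let $N_i(t)$ be the number of arrivals minus the number of departures at station $i$ during $[0,t]$, counting customers and fixed moves. The times at which candidate moves start or end at $i$ divide $[0,T]$ into *periods*. On a period $I$, the stock equals $y_{iI}+N_i(t)$, where $y_{iI}$ is $v_i$ plus the net inflow so far from candidate moves. A day is therefore failure-free exactly when
$$-\min_{t\in I}N_i(t)\le y_{iI}\quad\text{and}\quad \max_{t\in I}N_i(t)\le c_i-y_{iI}\qquad\text{for all }i,I. \tag{1}$$

The left sides form a random *requirement vector* $R\in\mathbb Z^m$, where $m\le2k+4|\mathcal A|$. The right sides form a vector $Mx$ that is linear in $x$. With
$$p(b):=\mathbb P(R\le b),$$
we have $p_F(x)=1-p(Mx)$. We use this formula for fractional designs too.

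A *spare* at station $i$ is one more vehicle and two more docks. It costs $3$ and raises every coordinate of $Mx$ belonging to $i$ by one. Fractional designs may receive fractional spares.

**Proposition 2.** For all $b,b'\in\mathbb Z^m$,
$$p(b)\,p(b')\le p\big(\lceil (b+b')/2\rceil\big)^2 .$$

**Corollary 3.** Let $a,a',e\in\mathbb Z^m$, let $Q$ be a power of two, and let $j\in\{0,\dots,Q-1\}$. Then
$$p\left(\left\lceil\frac{(Q-1-j)a+ja'+e}{Q}\right\rceil\right)^{Q}\ge p(a)^{Q-1-j}\,p(a')^{j}\,p(e).$$
In particular, $p(\lceil(1-\theta)a+\theta a'\rceil)\ge p(a)^{1-\theta}p(a')^{\theta}$ for every dyadic rational $\theta\in[0,1]$.

All proofs are in the Appendix. We will also need three ways to adjust a design. Put
$$L:=1+F+\lceil4\Lambda/z\rceil,\qquad \gamma_0:=z/(10L).$$
By Markov's inequality, $\|R\|_\infty\le L$ with probability at least $1-z/4$. Hence $p(L\mathbf 1)\ge1-z/4$ and $\mathrm{OPT}\le3kL$.

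**Lemma 4.**

a) If $b\in\mathbb Z^m$ and $p(b)\ge1-z-\gamma_0$, then $p(b+\mathbf 1)\ge1-z$.

b) A fractional design can be converted in polynomial time into a design that costs at most $k$ more and has no larger failure probability.

c) For $0<\varepsilon\le1/2$, we have $\mathrm{OPT}(\varepsilon z)=O(\log(1/\varepsilon))\cdot(\mathrm{OPT}(z)+k)$.

Here and below, the constants in $O(\cdot)$ are absolute.

## IV. Relaxation Method

Simulate $S$ independent days, with requirement vectors $R^1,\dots,R^S$. Let $\hat p(b)$ be the fraction of these vectors that are at most $b$. Lower orthants in $\mathbb R^m$ have VC dimension $m$. By [13], a sample of size polynomial in $m$, $1/\gamma$ and $\log(1/\delta)$ therefore satisfies
$$|\hat p(b)-p(b)|\le\gamma\qquad\text{for all }b \tag{2}$$
with probability at least $1-\delta$. From now on we assume (2). Each algorithm specifies its own $\gamma$.

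For integer vectors $\ell\le h$ and a target $\beta$, let $\mathrm{LP}(\ell,h,\beta)$ minimize $J(x)$ over fractional designs $x$ and variables $\omega_n,\psi_{jt}\in[0,1]$, subject to
$$\begin{aligned}
&\tfrac1S\textstyle\sum_n\omega_n\ge\beta,\\
&\omega_n=0&&\text{unless }R^n\le h,\\
&\psi_{jt}\ge\omega_n&&\text{for integers }\ell_j<t\le\min(R^n_j,h_j),\\
&\ell_j+\textstyle\sum_{t=\ell_j+1}^{h_j}\psi_{jt}\le(Mx)_j&&\text{for all }j .
\end{aligned}$$
Here $\omega_n$ is the extent to which day $n$ is covered, and $\psi_{jt}$ is the extent to which coordinate $j$ reaches level $t$. This is the relaxed extended formulation of [7], restricted to a box. Taking $\omega_n=1\{R^n\le b\}$ and $\psi_{jt}=1\{t\le b_j\}$ shows that
$$x\text{ is feasible whenever some integer }b\in[\ell,h]\text{ has }b\le Mx\text{ and }\hat p(b)\ge\beta. \tag{3}$$

Conversely, a feasible solution defines a nondecreasing step function
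$$B(u):=\max\big(\{\ell\}\cup\{R^n:\omega_n>1-u\}\big),\qquad 0\le u\le1,$$
with integer values in $[\ell,h]$. For $t>\ell_j$, the set on which $B_j(u)\ge t$ has length at most $\psi_{jt}$. The set on which $R^n\le B(u)$ has length at least $\omega_n$. Thus
$$\int_0^1B(u)\,du\le Mx,\qquad\int_0^1\hat p(B(u))\,du\ge\beta. \tag{4}$$

The program therefore meets the target only on average over a mixture. The next theorem turns that mixture into a single reliable vector.

**Theorem 5.** Let $\beta>0$, and let $x$ be feasible for $\mathrm{LP}(\ell,h,\beta+\gamma)$. Let $P\ge p(h)$, let $s\ge0$ be an integer, and put $\rho=(1+2^{-s})P/\beta$. Then there is an integer vector $b\in[\ell,h]$ with $p(b)\ge\beta$ and
$$b\le Mx+(\rho-1)\big(\min(Mx,h)-\ell\big)+(1+s/2)\mathbf 1 .$$

The difficulty is that (4) controls the arithmetic mean of the reliabilities, while averaging by Proposition 2 preserves only their geometric mean. A small weight on a useless vector can make the geometric mean zero. We show that keeping only the best $\beta/P$-fraction of the mixture always restores the geometric mean to $\beta$. Because the vectors are nested, they can then be averaged with a rounding loss that does not depend on $m$.

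## V. Optimizing System Parameters

We begin with a fixed rebalancing plan. In this case the mixture can be reduced to two vectors, and a single rounding suffices.

**Theorem 6.** If $\mathcal A=\emptyset$, a design with $p_F\le z$ and cost at most
$$\left\lceil\frac{\mathrm{OPT}}{1-z}\right\rceil+3k$$
can be found efficiently.

At 99% confidence, the excess is about 1% of the optimum, plus one vehicle and two docks per station. This holds for every network and demand profile.

One linear program also suffices when the rebalancing plan is chosen as well.

**Theorem 7.** For every integer $s\ge0$, a design with $p_F\le z$ and cost at most
$$(1+4z+2^{2-s})\,\mathrm{OPT}+(7+3s/2)\,k$$
can be found efficiently, in time also polynomial in $s$.

The relative loss of order $z$ comes from the ratio $P/\beta$ in Theorem 5. To remove it, we work repeatedly in a small box around the current solution. If the top corner of the box is barely more reliable than the target, then $P/\beta$ is close to one and rounding is almost free. Otherwise we move to that corner and gain reliability. The second case must be rare, since reliability cannot exceed one.

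**Theorem 8.** For every $0<\varepsilon\le1/2$, a design with $p_F\le z$ and cost at most
$$(1+\varepsilon)\,\mathrm{OPT}+O\big(\varepsilon^{-2}\log^3(1/\varepsilon)\big)\,k$$
can be found efficiently, in time also polynomial in $1/\varepsilon$.

The additive term does not depend on the demand, the horizon, the number of candidate moves or $z$. The cost ratio can thus be made to tend to one whenever the optimal cost per station tends to infinity.

An additive term of nearly this order is necessary. The randomized Exponential Time Hypothesis states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

**Theorem 9.** Fix $0<z\le1/10$, $C\ge1$ and $0<\kappa<1$. Under the randomized Exponential Time Hypothesis, a design with $p_F\le z$ and cost at most $C\cdot\mathrm{OPT}+k^{1-\kappa}$ cannot be found efficiently. This holds even for constant symmetric intensities, zero travel times and no rebalancing.

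## VI. Case Study: Two Busy Stations

An analytic example shows what is gained over decoupling. Suppose that two of the $k$ stations exchange all the traffic, with equal constant intensities in both directions and no delay. Then $N_2=-N_1$, and $N_1/\sqrt\Lambda$ converges to a Brownian motion as $\Lambda\to\infty$. Let $\bar\Phi$ be the standard normal tail.

Give each busy station $u\sqrt\Lambda$ vehicles and twice as many docks. By the reflection principle, the limiting failure probability is at most $4\bar\Phi(u)$. Hence $\mathrm{OPT}\le(6u_0+o(1))\sqrt\Lambda$, where $\bar\Phi(u_0)=z/4$.

The method of [1] allots risk $z/k$ to each station, and half of that to running empty. It selects the stock $u_k\sqrt\Lambda$, where $\bar\Phi(u_k)=z/(4k)$. To the precision used here, it selects the same number of free docks.

For $z=1\%$, we have $u_0\approx2.81$, $u_2\approx3.02$ and $u_{150}\approx4.15$. In the limit, the decoupled design exceeds the optimum by more than 7% for $k=2$ and by more than 47% for $k=150$. The design of Theorem 6 exceeds it by at most 1.02%.

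## VII. Conclusion

We have shown that the coupled design problem with Poisson demand and risk $z\le1/10$ has an asymptotic approximation scheme, even when an open-loop rebalancing plan is optimized together with the fleet and the docks. Under the randomized Exponential Time Hypothesis, it has no constant-factor approximation without a nearly linear additive term.

We have not determined whether cost $\mathrm{OPT}+O(k)$ is attainable with no multiplicative loss. Our results also do not cover rebalancing policies that react to observed demand, and we have not tested the algorithms on trip data.

## References

[1] M. Čáp, S. Vajna and E. Frazzoli. Fleet sizing in vehicle sharing systems with service quality guarantees. arXiv:1808.00787, 2018.

[2] D. Freund, S. G. Henderson and D. B. Shmoys. Minimizing multimodular functions and allocating capacity in bike-sharing systems. *Operations Research*, 70, 2022.

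[3] A. Waserhole and V. Jost. Pricing in vehicle sharing systems: optimization in queuing networks with product forms. *EURO Journal on Transportation and Logistics*, 5, 2016.

[4] S. Banerjee, D. Freund and T. Lykouris. Pricing and optimization in shared vehicle systems: an approximation framework. *Operations Research*, 70, 2022.

[5] A. Prékopa. Logarithmic concave measures with application to stochastic programming. *Acta Scientiarum Mathematicarum*, 32, 1971.

[6] D. Dentcheva, A. Prékopa and A. Ruszczyński. Concavity and efficient points of discrete distributions in probabilistic programming. *Mathematical Programming*, 89, 2000.

[7] J. Luedtke, S. Ahmed and G. L. Nemhauser. An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming*, 122, 2010.

[8] V. Goyal and R. Ravi. Approximation algorithms for robust covering problems with chance constraints. Working paper, Carnegie Mellon University, 2008.

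[9] W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 68, 2020.

[10] J. Leake and M. Mohammadi Yekta. Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917, 2026.

[11] A. Barvinok. Brunn–Minkowski inequalities for contingency tables and integer flows. *Advances in Mathematics*, 211, 2007.

[12] P. Csikvári and A. Imolay. Covers, orientations and factors. arXiv:1905.06678, 2019.

[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

[14] A. Schrijver. *Theory of Linear and Integer Programming*, Chapter 19. Wiley, 1986.

[15] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *Proceedings of STOC*, 2017.

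## Appendix

We use two standard facts [14]. Network matrices are totally unimodular, and they remain so when an identity matrix is appended. A polytope defined by a totally unimodular matrix and integer bounds has integer vertices.

### Proof of Proposition 2

*A counting inequality.* Let $A$ be totally unimodular with $n$ linearly independent columns. For integer vectors $l,u$, let $Z(l,u)$ count the $\xi\in\mathbb Z^n$ with $l\le A\xi\le u$. Call integer bounds $(l^*,u^*)$ *centered* if $l^*+u^*=A\sigma$ for some $\sigma\in\mathbb Z^n$. We claim that
$$(l^*,u^*)\text{ centered and }u-l\le u^*-l^*\quad\Longrightarrow\quad Z(l,u)\le Z(l^*,u^*). \tag{5}$$

If $u-l$ has a negative coordinate, then $Z(l,u)=0$. Otherwise, raise $u$ so that both pairs have the same widths $w\ge0$. We use induction on the sum of the coordinates of $w$.

Write $Z=Z(l,u)$ and $Z^*=Z(l^*,u^*)$. Sorting ordered pairs of solutions by their difference $d$ gives
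$$Z^2=\sum_{d\in\mathbb Z^n}Z\big(l+(Ad)_+,\ u-(Ad)_-\big),$$
and likewise for $Z^*$. The term $d=0$ equals $Z$ in one sum and $Z^*$ in the other.

For $d\ne0$, both terms have widths $w-|Ad|$, and $Ad\neq0$. The starred bounds add up to $A(\sigma+d)$, so they are centered. If a width is negative, both terms vanish. Otherwise the induction hypothesis applies. Summing gives
$$Z^2-Z\le (Z^*)^2-Z^*.$$
The real point $\sigma/2$ satisfies the starred bounds, so $Z^*\ge1$ by total unimodularity. Since $t^2-t$ is strictly increasing for $t\ge1$, we obtain (5).

*Two independent days.* Condition on the union of the trips of two independent days, and suppose that it has $n$ trips. The vector $\xi\in\{0,1\}^n$ marking the trips of the first day is uniformly distributed.

Index rows by the pairs $(i,t)$ for which $t$ is zero or the time of a trip event, fixed move or candidate move at station $i$. Let $(A_0\xi)_{it}$ be the net inflow to $i$ during $[0,t]$ from the marked trips.

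The matrix $A_0$ is a network matrix. To see this, draw each station's timeline as a directed path with one edge per row, and join the final ends of all paths at a root. The column of a trip is the signed tree path from its arrival to its departure. Arrivals after $T$ are placed at the root.

Subtracting the effect of the fixed moves turns the condition $R\le b$ into integer bounds $l\le A_0\xi\le u$. Let $(l',u')$ and $(\bar l,\bar u)$ be the corresponding bounds for $b'$ and $\lceil(b+b')/2\rceil$. Then $2\bar l\le l+l'$ and $2\bar u\ge u+u'$.

Put $g=A_0\mathbf 1$. The first day satisfies $b$ and the second satisfies $b'$ exactly when
$$\max(l,\,g-u')\le A_0\xi\le\min(u,\,g-l').$$
These bounds have widths at most $\min(u+u'-g,\ g-l-l')$. Both days satisfy the rounded midpoint exactly when
$$\max(\bar l,\,g-\bar u)\le A_0\xi\le\min(\bar u,\,g-\bar l).$$
These bounds add up to $A_0\mathbf 1$. Their widths are $\min(2\bar u-g,\ g-2\bar l)$, which are no smaller.

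Append the rows $0\le\xi\le\mathbf 1$ to both systems and apply (5) with $\sigma=\mathbf 1$. The second event has at least the conditional probability of the first. Averaging over the union proves the proposition. ∎

### Proof of Corollary 3

Let $Q=2^n$. Put $e_i=a'$ if the binary digit of $j$ with value $2^{i-1}$ is one, and $e_i=a$ otherwise. Start from $b_0=e$ and set $b_i=\lceil(b_{i-1}+e_i)/2\rceil$.

For real $y$ and integer $w$, we have $\lceil(\lceil y\rceil+w)/2\rceil=\lceil(y+w)/2\rceil$. Hence $b_n$ is the vector in the statement, and applying Proposition 2 at each step gives the inequality. The last assertion follows by taking $e=a$, with $\theta=1$ being trivial. ∎

### Proof of Lemma 4

a) We may assume that $p(b)<1-z$. Since $p(b)>z/4$, we have $b\ge-L\mathbf 1$. Choose a dyadic $\theta\in[1/(4L),1/(2L)]$. Then $\lceil(1-\theta)b+\theta L\mathbf 1\rceil\le b+\mathbf 1$. By Corollary 3 and the inequality $(1-z/4)/(1-z)\ge e^{3z/4}$,
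$$p(b+\mathbf 1)\ge p(b)\,e^{3z\theta/4}\ge p(b)+0.89\cdot\frac{3z}{16L}\ge p(b)+\gamma_0 .$$

b) Form a network with a root and one node for each station and time at which a candidate move starts or ends there. Each candidate move is an arc carrying $r_a$. Each period is an arc carrying $y_{iI}$, which may be negative. First periods leave the root and last periods enter it.

These values form a circulation, and $\sum v_i+\sum\pi_ar_a$ is linear in it. Restrict each arc to lie between the floor and the ceiling of its value, and take an integer circulation of minimum cost. Then round every $c_i$ up. The total cost increases by at most $k$.

Suppose that integers $b^-,b^+$ satisfy $b^-\le y_{iI}\le c_i-b^+$. Then $b^-\le\lfloor y_{iI}\rfloor$ and $\lceil y_{iI}\rceil\le\lceil c_i\rceil-b^+$. So every day that satisfied (1) still does.

c) Let $x^*$ be optimal at risk $z$, with capacities $c_i$. Let $N,N'$ describe two independent days, and put $W=N-N'$. Use the norm
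$$\|f\|=\max_i\sup_t\frac{|f_i(t)|}{c_i+1}.$$
If both days are failure-free, then $\|W\|\le1$. Thus $\mathbb P(\|W\|>1)\le2z$.

The Hoffmann-Jørgensen inequality [15, Proposition 6.7] states that a sum $W$ of independent symmetric random vectors $Y_j$ satisfies
$$\mathbb P(\|W\|>2t+1)\le4\,\mathbb P(\|W\|>t)^2+\mathbb P\big(\max_j\|Y_j\|>1\big).$$
Divide $[0,T]$ into slots, and let $Y_j$ be the contribution to $W$ of the trips requested in slot $j$. Each trip has norm at most one, so the last term tends to zero as the slots shrink. Iterating with $t_n=2^{n+1}-1$ gives
$$\mathbb P(\|W\|>t_n)\le\tfrac14(8z)^{2^n}\le2z\cdot0.8^{2^n-1}.$$

Add $t_n(c_i+1)$ spares at each station $i$. If $N$ fails under the enlarged design while $N'$ is failure-free under $x^*$, then $\|W\|>t_n$. By independence, the enlarged design fails with probability at most $3z\cdot0.8^{2^n-1}$. This is at most $\varepsilon z$ for some $n$ with $2^n=O(\log(1/\varepsilon))$. The spares cost at most $3t_n(\mathrm{OPT}+k)$. ∎

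### Proof of Theorem 5

*Discarding the weakest vectors.* We first show that every nondecreasing $\phi:[0,1]\to[0,1]$ with $\int_0^1\phi\ge\tau>0$ satisfies
$$\frac1\tau\int_{1-\tau}^1\ln\phi(u)\,du\ge\ln\tau. \tag{6}$$

Let $t=\phi(1-\tau)$. The claim is clear if $t\ge\tau$. Otherwise, note that
$$\int_{1-\tau}^1(1-\phi)=\tau-\int_0^1\phi+\int_0^{1-\tau}\phi\le(1-\tau)t .$$
If $t=0$ or $\tau=1$, then $\phi=1$ almost everywhere on $[1-\tau,1]$, and (6) holds.

In the remaining case, concavity of the logarithm on $[t,1]$ gives $\ln\phi\ge(1-\phi)\ln t/(1-t)$ on $[1-\tau,1]$. Hence
$$\int_{1-\tau}^1\ln\phi\ \ge\ (1-\tau)\frac{t\ln t}{1-t}\ \ge\ \tau\ln\tau .$$
The last step holds because $t\ln t/(1-t)$ has derivative $(\ln t+1-t)/(1-t)^2\le0$. This proves (6).

Let $B$ be the step function of the given solution, and let $\bar b=\int_0^1B$. By (2) and (4), we have $\bar b\le\min(Mx,h)$ and $\int_0^1p(B)\ge\beta$. Apply (6) with $\phi=p(B)/P$ and $\tau=\beta/P\le1$. The function $f(u)=B(1-\tau+\tau u)-\ell$ is nonnegative and nondecreasing, and it satisfies
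$$\int_0^1\ln p(\ell+f)\ge\ln\beta,\qquad\int_0^1f\le\frac{\bar b-\ell}{\tau}. \tag{7}$$

*Averaging the rest.* Put $u_j=1-2^{-j}$, and choose $n$ so that $f$ is constant on $[u_n,1]$. For $j=1,\dots,n$, divide $[u_{j-1},u_j]$ into $2^s$ equal cells. Treat $[u_n,1]$ as one more cell. Represent each cell by the value of $\ell+f$ at its right endpoint, with weight equal to its length.

By monotonicity and (7), the weighted geometric mean of $p$ over the representatives is at least $\beta$. The weighted arithmetic mean of the representatives is at most
$$\ell+\int_0^1f+2^{-s}\sum_{j=1}^n(1-u_j)\big(f(u_j)-f(u_{j-1})\big)\ \le\ \ell+(1+2^{-s})\int_0^1f .$$
The first expression is the usual bound for a right Riemann sum of a monotone function, applied on each $[u_{j-1},u_j]$. The inequality follows by integrating $f(u)\ge\sum_{j:\,u_j\le u}(f(u_j)-f(u_{j-1}))$.

Combine the $2^s$ representatives from $[u_{j-1},u_j]$ in $s$ rounds of pairwise midpoints, rounding up each time. The resulting vector $a_j$ exceeds their mean by at most $s/2$ in every coordinate.

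Next, start from $\ell+f(1)$ and take rounded midpoints with $a_n,a_{n-1},\dots,a_1$ in turn. As in Corollary 3, the result is
$$b=\Big\lceil2^{-n}\big(\ell+f(1)\big)+\sum_{j=1}^n2^{-j}a_j\Big\rceil .$$
All these operations stay in $[\ell,h]$, and Proposition 2 gives $p(b)\ge\beta$. By (7),
$$b\le\ell+\rho(\bar b-\ell)+(1+s/2)\mathbf 1=\bar b+(\rho-1)(\bar b-\ell)+(1+s/2)\mathbf 1 .$$
The theorem follows because $\rho\ge1$ and $\bar b\le\min(Mx,h)$. ∎

### Proof of Theorem 6

Here $Mx=(v,c-v)$ and $R\ge0$. Every integer vector $b=(v,w)\ge0$ corresponds to a design of cost $|b|:=\sum_i(2v_i+w_i)$.

Let $Q$ be the least power of two with $Q\ge64k^2L$. Put $\gamma=z/(8Q)$ and $\beta=1-z-2\gamma$, and solve $\mathrm{LP}(0,\,3kL\mathbf 1,\,\beta+\gamma)$. Since $\mathrm{OPT}\le3kL$, (2) and (3) show that its value is at most $\mathrm{OPT}$.

Among mixtures of the finitely many values of $B$, minimize the mean cost subject to the mean of $\hat p$ being at least $\beta+\gamma$. This linear program has two constraints besides nonnegativity, so a basic optimal solution uses at most two values. By (2) and (4), we obtain integer vectors $0\le a\le a'\le3kL\mathbf 1$ and $\theta\in[0,1]$ with
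$$(1-\theta)|a|+\theta|a'|\le\mathrm{OPT},\qquad(1-\theta)p(a)+\theta p(a')\ge\beta .$$

The top $\beta$-fraction of this mixture gives $a'$ the weight $\theta'=\min(1,\theta/\beta)$. Nonnegativity of costs and (6) with $\tau=\beta$ give
$$(1-\theta')|a|+\theta'|a'|\le\mathrm{OPT}/\beta,\qquad p(a)^{1-\theta'}p(a')^{\theta'}\ge\beta .$$

Let $j=\lceil\theta'(Q-1)\rceil$ and output
$$b=\left\lceil\frac{(Q-1-j)a+ja'+L\mathbf 1}{Q}\right\rceil .$$
Since $p(a')\ge p(a)$, Corollary 3 gives
$$p(b)\ge\beta^{1-1/Q}(1-z/4)^{1/Q}\ge\beta e^{3z/(4Q)}\ge\beta+2\gamma=1-z .$$

Before rounding, the cost is at most
$$\frac{\mathrm{OPT}}\beta+\frac{|a'|+3kL}{Q}\le\frac{\mathrm{OPT}}{1-z}+9kL\gamma+\frac{12k^2L}{Q}<\frac{\mathrm{OPT}}{1-z}+1 .$$
Rounding adds at most $3k$. The final cost is an integer, so the stated bound follows. ∎

### Proof of Theorem 7

Let $\mu_j$ be the least integer such that $R^n_j\le\mu_j$ on more than half of the sampled days. Then $\hat p(b)>1/2$ implies $b\ge\mu$.

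Consider the two coordinates in (1) that belong to one station $i$ and one period. On some sampled day, both are at most their $\mu$-values. Their sum on that day is a maximum minus a minimum, so the two $\mu$-values have a nonnegative sum. The corresponding coordinates of $Mx$ add up to $c_i$. Therefore
$$Mx\ge\mu\quad\Longrightarrow\quad(Mx-\mu)_j\le c_i\ \text{ for every coordinate }j\text{ of station }i. \tag{8}$$

Put $\gamma=\gamma_0/2$, $\beta=1-z-\gamma_0$ and $h=\max_nR^n$. Let $x$ solve $\mathrm{LP}(\mu,h,\beta+\gamma)$. Applying (3) to $\min(Mx^*,h)$, for an optimal design $x^*$, shows that $J(x)\le\mathrm{OPT}$.

Put $\rho=(1+2^{-s})/\beta$ and add $(\rho-1)c_i+2+s/2$ spares at each station $i$. By Theorem 5 with $P=1$, and by (8), the resulting fractional design $x'$ satisfies $Mx'\ge b+\mathbf 1$ for an integer $b$ with $p(b)\ge\beta$. Lemma 4a gives $p_F(x')\le z$.

After applying Lemma 4b, the cost is at most
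$$\big(1+3(\rho-1)\big)\mathrm{OPT}+(7+3s/2)k .$$
Finally, $3(\rho-1)\le3(2^{-s}+1.1z)/0.89\le4(2^{-s}+z)$. ∎

### Proof of Theorem 8

Let $\varepsilon=2^{-s}$ with $s\ge1$. We will obtain cost
$$\big(1+O(\varepsilon\log(1/\varepsilon))\big)\mathrm{OPT}+O\big(k\varepsilon^{-2}\log(1/\varepsilon)\big). \tag{9}$$
The theorem with parameter $\varepsilon'$ follows by taking $\varepsilon$ to be a sufficiently small multiple of $\varepsilon'/\log(1/\varepsilon')$. Put $\alpha=\varepsilon^2$ and $\gamma=\alpha\gamma_0/4$, and define $\mu$ as in the preceding proof.

*A safe design.* Apply Theorem 7 at risk $\varepsilon z$, with its integer parameter equal to zero and with a separate sample. This gives a design $x^\dagger$ with capacities $c^\dagger_i$ and cost $U$. By Lemma 4c,
$$U=O(\log(1/\varepsilon))\,(\mathrm{OPT}+k).$$
The vector $b^\dagger=Mx^\dagger$ satisfies $p(b^\dagger)\ge1-\varepsilon z$, so $b^\dagger\ge\mu$. By (8), $b^\dagger-\mu$ is at most $c_i^\dagger$ on the coordinates of station $i$.

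*A comparison design.* This design is used only in the analysis. Let $x^*$ be optimal and put $b^*=\min(Mx^*,b^\dagger)$. The union bound gives $p(b^*)\ge1-z-\varepsilon z$. Define
$$b^\circ=\lceil(1-2\varepsilon)b^*+2\varepsilon b^\dagger\rceil,$$
and let $x^\circ$ be $(1-2\varepsilon)x^*+2\varepsilon x^\dagger$ with one spare per station. Then
$$\mu\le b^\circ\le b^\dagger,\qquad b^\circ\le Mx^\circ,\qquad J(x^\circ)\le\mathrm{OPT}+2\varepsilon U+3k .$$
By Corollary 3,
$$p(b^\circ)\ge(1-z-\varepsilon z)^{1-2\varepsilon}(1-\varepsilon z)^{2\varepsilon}\ge(1-z-\varepsilon z)e^{2\varepsilon z}\ge1-z .$$

*The iteration.* We maintain a fractional design $x_n$, an integer vector $b_n$ and a number $\beta_n$ such that
$$\mu\le b_n\le b^\dagger,\qquad b_n\le Mx_n,\qquad p(b_n)\ge\beta_n. \tag{10}$$
Start from $(x^\dagger,b^\dagger,1-z)$. At step $n$, put
$$\beta'=\beta_n^{1-\alpha}(1-z)^\alpha,\qquad\ell=\lceil(1-\alpha)b_n+\alpha\mu\rceil,\qquad h=\lceil(1-\alpha)b_n+\alpha b^\dagger\rceil .$$

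Call the step a *corner step* if $\hat p(h)-\gamma\ge e^\varepsilon\beta'$, and an *LP step* otherwise. Set $\beta_{n+1}=e^\varepsilon\beta'$ in a corner step and $\beta_{n+1}=\beta'-2\gamma$ in an LP step.

Write $g_n=\ln(\beta_n/(1-z))$. As long as $\beta'\ge0.89$,
$$g_{n+1}\ge(1-\alpha)g_n-4\gamma+\varepsilon\cdot1\{\text{step }n\text{ is a corner step}\}. \tag{11}$$
Induction gives $g_n\ge-4\gamma/\alpha=-\gamma_0$. Thus both $\beta_n$ and $\beta'$ always remain at least $1-z-\gamma_0\ge0.89$.

In a corner step, set $b_{n+1}=h$. Let $x_{n+1}$ be $(1-\alpha)x_n+\alpha x^\dagger$ with one spare per station. Then (10) holds by (2), and
$$J(x_{n+1})\le(1-\alpha)J(x_n)+\alpha U+3k. \tag{12}$$

In an LP step, let $x$ solve $\mathrm{LP}(\ell,h,\beta'-\gamma)$. The vector $\lceil(1-\alpha)b_n+\alpha b^\circ\rceil$ lies in $[\ell,h]$, and its $p$-value is at least $\beta'$ by Corollary 3. By (2) and (3), the design $(1-\alpha)x_n+\alpha x^\circ$ with one spare per station is feasible for this program. Hence
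$$J(x)\le(1-\alpha)J(x_n)+\alpha J(x^\circ)+3k .$$

Since the step is not a corner step, $p(h)\le P:=e^\varepsilon\beta'+2\gamma$. Theorem 5 applies with $\beta=\beta_{n+1}$ and
$$\rho=(1+\varepsilon)P/\beta_{n+1}=1+O(\varepsilon).$$
On the coordinates of station $i$, we have $h-\ell\le\alpha c_i^\dagger+1$. Obtain $x_{n+1}$ from $x$ by adding
$$(\rho-1)(\alpha c_i^\dagger+1)+1+s/2$$
spares at each station $i$, and set $b_{n+1}=\min(\lfloor Mx_{n+1}\rfloor,h)$. This vector dominates the one supplied by Theorem 5, so (10) holds. Moreover,
$$J(x_{n+1})\le(1-\alpha)J(x_n)+\alpha J(x^\circ)+O(\varepsilon\alpha U+ks). \tag{13}$$

*Corner steps are rare.* Let $A_n$ be the sum of $\alpha(1-\alpha)^{n-1-j}$ over the corner steps $j<n$. Unrolling (11) gives
$$g_n\ge(\varepsilon/\alpha)A_n-\gamma_0 .$$
On the other hand, $\beta_n\le p(b_n)\le1$, so $g_n\le-\ln(1-z)<0.11$. It follows that $A_n\le\alpha/\varepsilon=\varepsilon$.

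Unrolling (12) and (13) now gives
$$J(x_n)\le(1-\alpha)^nU+A_nU+J(x^\circ)+O(\varepsilon U+ks/\alpha).$$
For $n=\lceil\alpha^{-1}\ln(1/\varepsilon)\rceil$, this is at most $\mathrm{OPT}+O(\varepsilon U+ks/\alpha)$.

Since $p(b_n)\ge1-z-\gamma_0$, one more spare per station gives $p_F\le z$ by Lemma 4a. Lemma 4b then produces an integer design with cost (9). The algorithm solves polynomially many linear programs of polynomial size. ∎

### Proof of Theorem 9

We use the following consequence of Manurangsi's theorem [16]. Under the Exponential Time Hypothesis, for every fixed $\nu>0$, no polynomial-time algorithm given a graph $G$ and an integer $q$ distinguishes these two cases:

- $G$ contains a clique on $q$ vertices;
- every $q$ vertices of $G$ span fewer than $\nu\binom q2$ edges.

The same reduction rules out randomized algorithms under the randomized hypothesis.

Let $G$ have $n$ vertices. We may assume that $q\ge2$ and that $G$ has at least $\binom q2$ edges. Replace each vertex by $t=n^{\lceil1/\kappa\rceil}$ stations, so that $k=nt$ and $k^{1-\kappa}\le t$. Link two stations when their vertices are adjacent.

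Let $E$ be the number of links, and put $E_0=t^2\binom q2\le E$ and $\zeta=-\ln(1-z)$. Choose a rational $\lambda$ with
$$\lambda(E-E_0/2)\le\zeta\le\lambda(E-E_0/4).$$
During $[0,1]$, each link generates trips with intensity $\lambda/2$ in each direction. Then $\Lambda=\lambda E\le2\zeta<1/4$.

*A clique gives a cheap design.* Give one vehicle and two docks to each of the $qt$ stations of the clique, and nothing to the others. Put $a=\lambda E_0<1/4$. The probability that no trip uses a link outside the clique is
$$e^{-\lambda(E-E_0)}\ge(1-z)e^{a/2}.$$
The number of clique trips touching a given clique station is Poisson with mean $2a/(qt)$. So the probability that some station is touched by two such trips is at most $2a^2/(qt)\le a^2$. Trips inside and outside the clique are independent, and therefore
$$1-p_F\ge(1-z)e^{a/2}(1-a^2)\ge1-z .$$
Thus $\mathrm{OPT}\le3qt$. The supposed algorithm returns a design of cost at most $Dqt$, where $D=3C+1$.

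*A cheap design gives a dense subgraph.* Consider any design with $p_F\le z$ and cost at most $Dqt$. Call a station open if it has a dock, and let $E'$ count the links between open stations. Any trip touching a station that is not open causes a failure. Hence $e^{-\lambda(E-E')}\ge1-z$, which implies $E'\ge E_0/4$.

Let $f_u$ be the fraction of the stations of vertex $u$ that are open. Then
$$\sum_uf_u\le Dq,\qquad\sum_{uw\in E(G)}f_uf_w\ge\frac14\binom q2 .$$
Make two independent batches of $\lfloor q/2\rfloor$ independent draws. Each draw selects vertex $u$ with probability $f_u/(Dq)$, and selects nothing with the remaining probability. A batch contains $u$ with probability at least $f_u/(6D)$.

Both ends of an edge $uw$ are therefore drawn with probability at least $f_uf_w/(36D^2)$. Taking expectations, some set of at most $q$ vertices spans at least $\binom q2/(144D^2)$ edges.

Comparing the returned cost with $Dqt$ thus distinguishes the two cases for $\nu=1/(144D^2)$. This contradicts the hypothesis. ∎
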